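# On the (exact) price of the nonsmooth term in sketch-and-solve ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many Hessian-vector products are needed to minimize a strongly convex quadratic plus a known convex function $g$. The benchmark is conjugate gradients, which handles linear $g$. When the spectrum lies in a known interval, $g$ costs nothing: an ADMM-type method with one product and one proximal step per iteration meets the optimal Chebyshev bound at every iteration, for every $g$. Outlying eigenvalues behave differently. Conjugate gradients pays one product for each. Sketch-and-solve ADMM, with its own iterates as the sketch, pays at most two and keeps the Chebyshev rate. We show that a price of one is unattainable. As the remaining spectrum clusters, the optimal price for deterministic methods is $3/2$. This follows from upper and lower bounds that hold for every spectrum.

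## 1 IntroductionThe Alternating Direction Method of Multipliers (ADMM) reduces problems such as the elastic net to a sequence of linear systems and proximal steps. The GeNI-ADMM framework of Frangella et al. (2023) compares several ways to make the linear systems cheap. NysADMM (Zhao et al., 2022) runs preconditioned conjugate gradients (CG) at every iteration. Sketch-and-solve ADMM replaces the Hessian by a Nyström approximation plus a correction term. Gradient descent ADMM replaces it by a multiple of the identity.

For a quadratic loss, all of these methods reach the data through products with the Hessian. Their work on the nonsmooth term $g$, and on the sketched model, uses no products. If $g$ were linear, a single run of CG would solve the whole problem. This suggests a question.

> *If work on $g$ and on the sketch is free, how many more products does the composite problem need than one linear system with the same spectrum?*

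Bounds that hide constant factors in the number of products cannot answer this. We find that $g$ is free on the bulk of the spectrum, but raises the cost of each outlying eigenvalue.

### 1.1 Contributions

Let the Hessian have $s$ eigenvalues above $L$ and the others in $[\mu,L]$.

1. For $s=0$, we give a method whose worst-case distance to the solution, over all convex $g$, equals the minimax error for linear systems (Theorem 1).
2. For any $s$, a self-sketched method achieves the same objective bound with at most $2s$ extra products. It does not know $s$, and the size of the outliers does not enter (Theorem 2).
3. For every spectrum, we determine the minimax error after $n$ products up to a factor $e^{O(n)}$ (Theorem 3). It can be far larger than the error of CG.
4. In particular, an outlier costs $3/2$ products in the limit $L\downarrow\mu$. The lower bound holds uniformly in $n$ (Theorem 4).

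### 1.2 Roadmap

Section 2 fixes the model of computation. Section 3 presents the methods and earlier work. Section 4 collects assumptions and two lemmas. Sections 5 and 6 prove the main results, and Section 7 applies them.

### 1.3 Notation and preliminaries

For a positive semidefinite (psd) matrix $E$, write $\langle x,y\rangle_E=x^TEy$ and $\|x\|_E^2=x^TEx$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order. The number of negative eigenvalues of a symmetric matrix $S$ is $\iota(S)$. For $0<\mu<L$, set

$$q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad t_k=T_k\Big(\frac{L+\mu}{L-\mu}\Big)=\frac{q^{-k}+q^k}{2},$$

where $T_k$ is the Chebyshev polynomial of degree $k$.

## 2 Problem statement and conjugate gradients

We consider

$$\text{minimize}\quad F(x)=\tfrac12x^THx+g(x),\qquad x\in\mathbb R^d. \tag{1}$$

Linear terms and constraints are part of $g$. The solution is $x^\star$ and the optimal value is $F^\star$.

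**Definition 1.** An *$n$-product method* is a deterministic algorithm that knows $g$ completely. It chooses queries $y^1,\dots,y^n$ adaptively, observes each $Hy^k$, and returns a point $\hat x$ in the span of the queries.

Any algorithm can meet the span requirement with one more product, by querying its answer. The dimension $d$ is unrestricted.

Suppose $g$ is linear. Then $n$ steps of CG from zero minimize $\|p(H)x^\star\|_H$ over polynomials $p$ of degree at most $n$ with $p(0)=1$. If $s$ eigenvalues exceed $L$, place roots at these eigenvalues and use a Chebyshev polynomial on $[\mu,L]$. This gives the classical bound (see Axelsson and Lindskog, 1986)

$$F(\hat x)-F^\star\le\frac{L\|x^\star\|^2}{2t_{n-s}^2}. \tag{2}$$

Placing all $n$ roots at the largest eigenvalues gives instead

$$F(\hat x)-F^\star\le\prod_{j=1}^n\Big(1-\frac{\mu}{\lambda_j}\Big)^2\,\big(F(0)-F^\star\big). \tag{3}$$

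We ask what becomes of (2) and (3) for general $g$.

## 3 Chebyshev ADMM and self-sketched ADMM

The first two methods use the same weights. Starting from $\alpha_0=\beta_0=1$, let

$$t_{k+1}=\frac{L\beta_k+\mu\alpha_k}{L-\mu},\qquad \alpha_{k+1}=2t_{k+1}+\alpha_k,\qquad \beta_{k+1}=2t_{k+1}-\beta_k. \tag{4}$$

This agrees with the earlier definition of $t_k$. Indeed, if $\tanh\phi=\sqrt{\mu/L}$, the addition formulas show that (4) is solved by

$$t_k=\cosh 2k\phi,\qquad \alpha_k=\frac{\sinh(2k+1)\phi}{\sinh\phi},\qquad \beta_k=\frac{\cosh(2k+1)\phi}{\cosh\phi}.$$

Note that $\alpha_k\ge\beta_k>0$. Define

$$\theta_k=\frac{\beta_k}{\alpha_k+\beta_k},\qquad \rho_k=\mu+\theta_k(L-\mu)=\frac{(L-\mu)t_{k+1}}{\alpha_k+\beta_k}\le L.$$

**Algorithm 1 (Chebyshev ADMM).** Set $a^0=b^0=x^0$. For $k=0,1,\dots$, compute

$$x^{k+1}=\operatorname{prox}_{g/\rho_k}\Big(\frac{\mu a^k+Lb^k-H(a^k+b^k)}{(L-\mu)t_{k+1}}\Big),$$

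$$a^{k+1}=2t_{k+1}x^{k+1}+a^k,\qquad b^{k+1}=2t_{k+1}x^{k+1}-b^k.$$

**Sketching with the iterates.** For psd $E$ and a vector $x$, put

$$w(E,x)=\frac{Ex}{\|x\|_E},\qquad E/x=E-w(E,x)w(E,x)^T,$$

with $w(E,x)=0$ if $Ex=0$. Given a known matrix $\hat H\preceq H$, to *add $x$ to the sketch* means to compute $w=w(H-\hat H,x)$ and replace $\hat H$ by $\hat H+ww^T$. This takes one product. Starting from $\hat H=\mu I$, it builds the Nyström approximation of $H-\mu I$ with the added vectors as test matrix.

**Algorithm 2 (self-sketched ADMM with a shrinking correction).** Set $\hat H=\mu I$, $D=(L-\mu)I$ and $k=0$. Repeat:

1. Let $x$ minimize $\frac12x^T(\hat H+\theta_kD)x+g(x)$.
2. Add $x$ to the sketch. With the resulting $w$, put $G=D-ww^T$.
3. If $G\succeq0$, *accept*: set $x^{k+1}=x$, replace $D$ by $G/x$, and increase $k$.
4. Otherwise *reject*: find $p$ and $\gamma\in\{0,1\}$ with $Dp=\gamma w$ and $\langle w,p\rangle>\gamma$, and add $p$ to the sketch.

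Step 4 is well defined. If $w\in\operatorname{range}D$, take $p=D^\dagger w$ and $\gamma=1$, since $G\not\succeq0$ then means $w^TD^\dagger w>1$. Otherwise take $\gamma=0$ and let $p$ be the projection of $w$ onto $\ker D$.

**Algorithm 3 (self-sketched ADMM without correction).** Set $\hat H=\mu I$ and $\bar x^0=0$. For $k=1,2,\dots$:

1. Let $x^k$ minimize $\frac12x^T\hat Hx+g(x)$.
2. Add $x^k$ to the sketch.
3. Let $\bar x^k$ be whichever of $\bar x^{k-1}$ and $x^k$ has the smaller value of $F$.

In Algorithms 2 and 3, each model Hessian is a multiple of the identity plus a known low-rank matrix. ADMM on the model therefore has the cheap linear systems of sketch-and-solve ADMM and uses no products with $H$. We take the model solves to be exact.

### 3.1 Related work

Table 1 lists the closest guarantees.

| Reference | Term $g$ | Bulk contraction of distance per product | Products per outlier |
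|---|---|---|---|
| Chebyshev iteration, CG | linear | $q$ | $1$ (CG) |
| Methods using only smoothness and strong convexity | convex | at best $1-\sqrt{\mu/L}$ | not treated |
| Giselsson and Boyd (2017) | convex | $q$ per *linear solve* | not treated |
| **This work** | convex | $q$ | at most $2$, and $3/2$ as $L\downarrow\mu$ |

*Table 1: Worst-case guarantees for (1).*

Accelerated proximal methods (Nesterov, 2013) are analyzed for general smooth losses. For that class, Drori and Taylor (2022) show that the factor $1-\sqrt{\mu/L}$ cannot be improved. For large $L/\mu$, this means twice as many iterations as the factor $q$.

Randomized low-rank approximation gives bounds that adapt to the spectrum, up to unspecified constants or logarithms. See Mai and Johansson (2019) for the elastic net and Liu et al. (2023) for unconstrained problems. For linear systems, Nemirovski (1992) proves deterministic lower bounds and Dereziński et al. (2026) prove randomized ones. Our lower bounds use Nemirovski's resisting oracle and the tridiagonal chain of Nesterov (2004). We know of no earlier bound that separates (1), with $g$ fully known, from linear systems.

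Several other ingredients are classical.

- The sketch update is the SR1 update. Gu and Yamashita (2021) use quasi-Newton matrices within ADMM.
- Without outliers, $\hat H$ and $\hat H+D$ in Algorithm 2 are the extreme extensions, in the sense of Krein (1947), of the observed part of $H$.
- Charging failed steps to progress in learning the matrix is the "smooth-until-proven-guilty" principle of Karmarkar et al. (2026).
- Determinants are a standard tool for superlinear rates (Rodomanov and Nesterov, 2021).

#### 3.1.1 Algorithms recovered from Chebyshev ADMM

For linear $g$, Algorithm 1 is the Chebyshev iteration. Its relation to ADMM comes from the matrix

$$J=\frac1{\sqrt{L-\mu}}\begin{pmatrix}(H-\mu I)^{1/2}\\(LI-H)^{1/2}\end{pmatrix},\qquad J^TJ=I,\qquad H=J^T\operatorname{diag}(LI,\mu I)J.$$

Problem (1) is to minimize $g(x)+\frac L2\|z_1\|^2+\frac\mu2\|z_2\|^2$ subject to $Jx=z$. As $k\to\infty$, Algorithm 1 becomes the Peaceman–Rachford form of ADMM for this splitting, with penalty $\sqrt{L\mu}$.

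Lifts of this kind are due to O'Connor and Vandenberghe (2020). The asymptotic factor $q$ could thus be derived from their idea and the bound of Giselsson and Boyd (2017), although we have not seen this observed. The weights (4) are what give the exact bound at every $k$.

## 4 Technical preliminaries and assumptions

**Lemma 1.** *For psd $E$, we have $\|y\|_{E/x}^2=\min_\xi\|y-\xi x\|_E^2$, with a minimizer that is linear in $y$. Hence $0\preceq E/x\preceq E$, and $E/x$ annihilates both $x$ and $\ker E$.*

This follows by minimizing a scalar quadratic. Next, define

$$\mathcal B(x)=g(x)-g(x^\star)+\langle Hx^\star,x-x^\star\rangle.$$

Since $-Hx^\star\in\partial g(x^\star)$, for $e=x-x^\star$ and any $\zeta\in\partial g(x)$ we have

$$0\le\mathcal B(x)\le\langle\zeta+Hx^\star,e\rangle,\qquad F(x)-F^\star=\mathcal B(x)+\tfrac12\|e\|_H^2. \tag{5}$$

**Lemma 2 (one step).** *Write $(\alpha,\beta,t)=(\alpha_k,\beta_k,t_{k+1})$. Let $E,N$ be psd and $D=E+N$. Suppose vectors $a,b,e$ and a scalar $X\ge0$ satisfy*

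$$(\alpha+\beta)X+t\|e\|_D^2+\langle a,e\rangle_E-\langle b,e\rangle_N\le0, \tag{6}$$

*and that $V:=\|a\|_E^2+\|b\|_N^2\le(L-\mu)R^2$. Then*

1. $\|2te+a\|_E^2+\|2te-b\|_N^2+4t(\alpha+\beta)X\le V$,
2. $\|e\|_D\le\sqrt{L-\mu}\,R/t$,
3. $X+\frac{L}{2(L-\mu)}\|e\|_D^2\le\frac{LR^2}{2t^2}$.

*Proof.* Item 1 is (6) multiplied by $4t$, with the squares completed. By Cauchy–Schwarz, (6) also gives

$$(\alpha+\beta)X+t\|e\|_D^2\le\sqrt{L-\mu}\,R\,\|e\|_D,$$

which proves item 2. Write $\|e\|_D=u\sqrt{L-\mu}\,R/t$ with $u\in[0,1]$. The last display becomes $X\le\rho_kR^2u(1-u)/t^2$. As $\rho_k\le L$, the left side of item 3 is at most $LR^2(u-u^2/2)/t^2\le LR^2/(2t^2)$. ∎

### 4.1 Assumptions

**Assumption 1.** The function $g$ is proper, closed and convex. The matrix $H$ is symmetric, and $H\succeq\mu I$ for a known $\mu>0$.

**Assumption 2.** At most $s$ eigenvalues of $H$ exceed a known number $L>\mu$.

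Assumption 1 is in force throughout. Assumption 2 is no restriction, since any $L>\mu$ determines some $s$.

## 5 Convergence at the Chebyshev rate

**Theorem 1 (no outliers).** *Suppose $H\preceq LI$. For every $g$ and every $k\ge1$, Algorithm 1 satisfies*

$$\|x^k-x^\star\|\le\frac{\|x^0-x^\star\|}{t_k},\qquad F(x^k)-F^\star\le\frac{L\|x^0-x^\star\|^2}{2t_k^2}.$$

*Among $n$-product methods, the least worst-case value of $\|\hat x-x^\star\|/\|x^\star\|$ is exactly $1/t_n$, whether $g$ ranges over linear functions or over all convex functions.*

**Theorem 2 (two products per outlier).** *Under Assumption 2, Algorithm 2 accepts $x^k$ after at most $k+2s$ products, and*

$$F(x^k)-F^\star\le\frac{L\|x^\star\|^2}{2t_k^2}.$$

Thus (2) holds for every convex $g$ once $s$ is replaced by $2s$.

### 5.1 Our approach

The iterates are not polynomials in $H$, so the usual analysis of CG is unavailable. Instead we measure error with the two forms $H-\mu I$ and $LI-H$, whose sum is known. Outliers make the second form indefinite. Algorithm 2 detects when this matters, and each detection removes one negative eigenvalue.

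### 5.2 Controlling the rejections

In Algorithm 2, write $E=H-\hat H$. Lemma 1 shows that at all times

$$\mu I\preceq\hat H\preceq H,\qquad 0\preceq D\preceq(L-\mu)I. \tag{7}$$

**Lemma 3.** *Algorithm 2 rejects at most $s$ times.*

*Proof.* Initially $\iota(D-E)=\iota(LI-H)\le s$. We show that this number does not increase at an acceptance and decreases at a rejection. Let $D,E$ be the matrices before the step and put $E'=E/x$. Then $D-E=G-E'$.

*Acceptance.* The new matrix is $G/x-E'$. By Lemma 1 and $E'x=0$, there is a linear map $y\mapsto y'=y-\xi(y)x$ with

$$y^T(G/x-E')y=y'^T(D-E)y'.$$

So any subspace on which the new matrix is negative definite maps injectively to one on which the old matrix is.

*Rejection.* The new matrix is $D-E''$, where $E''=E'/p$. Let $S$ be a subspace on which it is negative definite. For $y\in S$, set

$$y'=y-\frac{\langle w,y\rangle}{\langle w,p\rangle}\,p.$$

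Then $\langle w,y'\rangle=0$. Since $Dp=\gamma w$, the vectors $y'$ and $p$ are orthogonal for both $D$ and $G$. It follows that $y'^TGy'=\|y'\|_D^2\le\|y\|_D^2$. Also

$$p^TGp=(\gamma-\langle w,p\rangle)\langle w,p\rangle<0.$$

Now use $D-E\preceq G-E''$ and $E''p=0$. For $(y,\xi)\ne0$,

$$(y'+\xi p)^T(D-E)(y'+\xi p)\le y^T(D-E'')y+\xi^2p^TGp<0.$$

Hence $\iota(D-E)\ge\dim S+1$. ∎

### 5.3 Proof of Theorem 1

Put $E=H-\mu I$, $N=LI-H$ and $R=\|x^0-x^\star\|$, so that $D=(L-\mu)I$. Define

$$a=a^k-\alpha_kx^\star,\qquad b=b^k-\beta_kx^\star,\qquad V_k=\|a\|_E^2+\|b\|_N^2.$$

Then $V_0=(L-\mu)R^2$. With the abbreviations of Lemma 2, the proximal step says that

$$\zeta=\frac{Nb^k-Ea^k-tDx^{k+1}}{\alpha+\beta}\in\partial g(x^{k+1}).$$

By (4), $\beta N-\alpha E+(\alpha+\beta)H=tD$. Therefore, with $e=x^{k+1}-x^\star$,

$$(\alpha+\beta)(\zeta+Hx^\star)=Nb-Ea-tDe.$$

By (5), inequality (6) holds with $X=\mathcal B(x^{k+1})$. The next values of $a$ and $b$ are $2te+a$ and $2te-b$. So item 1 of Lemma 2 gives $V_{k+1}\le V_k\le V_0$ by induction. Item 2 gives the distance bound. Item 3 and (5) give the objective bound.

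If $x^0=0$, then $x^n$ takes $n-1$ products, and one more places it in the span of the queries. The matching lower bound for linear $g$ is classical, and Appendix A recalls its proof. ∎

### 5.4 Proof of Theorem 2

An acceptance uses one product and a rejection uses two, so the count follows from Lemma 3. Consider the potential

$$\Phi=(\alpha_k^2-\beta_k^2)\|x^\star\|_E^2+\beta_k^2\|x^\star\|_D^2.$$

Initially $\Phi=(L-\mu)\|x^\star\|^2$. We show by induction that $\Phi$ never increases. A rejection decreases $E$ and leaves $D$ and $k$ unchanged, so it cannot increase $\Phi$.

Consider an acceptance. Let $\hat H,E,D$ be the matrices before the step, and put $W=ww^T$, $E'=E/x$ and $e=x-x^\star$. Then $E=W+E'$ and $D=W+G$, and $W,E',G$ are all psd. The subgradient $\zeta=-(\hat H+\theta_kD)x$ satisfies

$$(\alpha+\beta)(\zeta+Hx^\star)=-\big((\alpha+\beta)\hat H+\beta D\big)e+\big(\alpha W-\beta G+(\alpha+\beta)E'\big)x^\star.$$

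Let $\nu=\mu/(L-\mu)$, so that $t=\beta+\nu(\alpha+\beta)$. Take the inner product with $e$, and use (5) and $E'e=-E'x^\star$. This yields (6), with $(E,N,a,b)$ replaced by $(W,G,-\alpha x^\star,-\beta x^\star)$ and with

$$X=\mathcal B(x)+\|x^\star\|_{E'}^2+\|e\|_{\hat H-\nu D}^2.$$

Here $\hat H-\nu D$ is psd by (7). The corresponding value of $V$ is

$$V=\Phi-(\alpha^2-\beta^2)\|x^\star\|_{E'}^2\le(L-\mu)\|x^\star\|^2,$$

so Lemma 2 applies with $R=\|x^\star\|$.

Since $2te+\beta x^\star=2tx-\beta_{k+1}x^\star$, item 1 and Lemma 1 give

$$\beta_{k+1}^2\|x^\star\|_{G/x}^2+4t(\alpha+\beta)\|x^\star\|_{E'}^2\le\Phi-(\alpha^2-\beta^2)\|x^\star\|_{E'}^2.$$

By (4), $\alpha_{k+1}^2-\beta_{k+1}^2=\alpha^2-\beta^2+4t(\alpha+\beta)$. Hence the new potential is at most $\Phi$.

Finally, $H=\hat H+W+E'$ and $W\preceq D$. So (5) gives

$$F(x)-F^\star\le X+\frac{1+\nu}{2}\|e\|_D^2.$$

As $1+\nu=L/(L-\mu)$, item 3 completes the proof. ∎

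## 6 The price of an outlier

Can $2s$ be reduced to $s$ in Theorem 2? We show that it cannot, by finding the composite analogue of (3).

Fix numbers $1\ge\eta_1\ge\eta_2\ge\dots\ge0$. Call $H$ *admissible* if $1-\mu/\lambda_j(H)\le\eta_j$ for all $j$. A value $\eta_j=1$ leaves $\lambda_j$ unrestricted. Assume $g(0)<\infty$ and put

$$\Pi_k=\eta_1\cdots\eta_k,\qquad \Gamma=g(0)-\min_x\Big\{\frac\mu2\|x\|^2+g(x)\Big\}.$$

Thus $\Gamma\ge F(0)-F^\star$ is the optimality gap that can be certified before any product is taken.

**Theorem 3 (minimax error for every spectrum).** *Let $n=2m$.*

*(a) For every $g$ and every admissible $H$, Algorithm 3 satisfies*

$$F(\bar x^n)-F^\star\le4^n\,\Pi_n\Pi_m^2\,\Gamma.$$

*(b) There is a function $g$, with $\Gamma>0$, such that every $n$-product method has an admissible $H$ for which*

$$F(\hat x)-F^\star\ge\tfrac13\,432^{-n}\,\Pi_n\Pi_m^2\,\Gamma.$$

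By (3), CG achieves $\Pi_n^2\Gamma$, in which each of $\eta_1,\dots,\eta_n$ appears twice. For general $g$, the larger half appear three times and the smaller half only once.

The factors $e^{O(n)}$ could hide this effect in long runs. The next result confines the loss to the outliers.

**Theorem 4 (uniform lower bound).** *Let $\mu<L\le2\mu$ and $n\ge2s$. There is a function $g$ such that every $n$-product method has an $H\preceq2\mu I$ satisfying Assumption 2 for which $x^\star\ne0$ and*

$$F(\hat x)-F^\star\ge\frac\mu4\,432^{-2s}\,q^{2n-3s}\,\|x^\star\|^2.$$

### 6.1 Our approach

For the upper bound, we record the run in a triangular matrix. The total progress is controlled by three of its minors, and one outlier can inflate each of them.

For the lower bound, one query reveals an outlying direction but not the full curvature along it. The function $g$ acts as a switch that sends the solution into one of two new directions, depending on that curvature. The adversary sets the switch only after seeing the next query.

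### 6.2 Proof of Theorem 3(a)

For the analysis, run Algorithm 3 for $n+1$ steps. Let $\hat H^k$ be the matrix used to compute $x^k$. Let $F_k$ be the corresponding model, $v_k$ its minimum, and $w^k$ the vector added at step $k$. Put

$$r_k=\langle w^k,x^k\rangle,\qquad u^k=x^k-\bar x^{k-1},\qquad \Delta_k=F(\bar x^k)-v_{k+1}.$$

The models increase with $k$ and lie below $F$. So $\Delta_k$ is nonincreasing, $\Delta_0=\Gamma$, and $F(\bar x^k)-F^\star\le\Delta_k$.

By Lemma 1, $H-\hat H^k$ annihilates all earlier iterates. Hence $F_k(\bar x^{k-1})=F(\bar x^{k-1})$, and

$$F(x^k)=v_k+\tfrac12r_k^2,\qquad \|u^k\|_H^2=\|u^k\|_{\hat H^k}^2+r_k^2. \tag{8}$$

Optimality of $x^k$ gives

$$F_k(y)\ge v_k+\tfrac12\|y-x^k\|_{\hat H^k}^2\quad\text{for all }y. \tag{9}$$

If some $u^k$ is zero, then $\Delta_{k-1}=0$ and we are done. Otherwise define

$$M_{jk}=\frac{\langle w^j,u^k\rangle}{\|u^k\|_H},\qquad 1\le j,k\le n+1.$$

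The matrix $M$ is upper triangular, because $w^j$ is orthogonal to all earlier iterates.

**Lemma 4.** *The square of any $j\times j$ minor of $M$ is at most $\Pi_j$.*

*Proof.* Let $W$ contain the selected vectors $w^i$, and let $U$ contain the selected vectors $u^k/\|u^k\|_H$. Since $WW^T\preceq H-\mu I$,

$$\det(W^TU)^2\le\det\big(U^T(H-\mu I)U\big)\le\Pi_j\det(U^THU)\le\Pi_j.$$

The second inequality is Cauchy interlacing for $I-\mu H^{-1}$, compressed to the range of $H^{1/2}U$. The third is Hadamard's inequality. ∎

We split each iteration into two halves. Let

$$\Delta_k^\circ=F(\bar x^k)-v_k=\min\{\Delta_{k-1},r_k^2/2\}.$$

*First half.* By (8) and (9), $\|u^k\|_H^2\le2\Delta_{k-1}+r_k^2$. Therefore

$$M_{kk}^2\ge\frac{r_k^2}{2\Delta_{k-1}+r_k^2}\ge\frac{\Delta_k^\circ}{2\Delta_{k-1}}. \tag{10}$$

*Second half.* Let $c_k=\max\{|M_{kk}|,|M_{k,k+1}|,|M_{k+1,k+1}|\}$. We claim that

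$$\Delta_k\le2c_k^2\Delta_k^\circ. \tag{11}$$

Since $\Delta_k\le\Delta_k^\circ$, we may assume $c_k^2<1/2$. Then (10) gives $r_k^2<2\Delta_{k-1}$, so $\bar x^k=x^k$ and $\Delta_k^\circ=r_k^2/2$.

Write $u=u^{k+1}=x^{k+1}-x^k$. As $M_{k+1,k+1}^2<1/2$, equation (8) gives $\|u\|_{\hat H^{k+1}}^2\ge\frac12\|u\|_H^2$. By (9),

$$\begin{aligned}
v_{k+1}&\ge v_k+\tfrac12\|u\|_{\hat H^k}^2+\tfrac12\big(r_k+\langle w^k,u\rangle\big)^2\\
&=F(x^k)+r_k\langle w^k,u\rangle+\tfrac12\|u\|_{\hat H^{k+1}}^2.
\end{aligned}$$

Hence $\Delta_k\le r_kc_k\|u\|_H-\frac14\|u\|_H^2\le r_k^2c_k^2$, which is (11).

*Three minors.* Combining (10) and (11),

$$\Delta_n\le4^n\,\Gamma\prod_{k\le n}M_{kk}^2\prod_{k\le n,\ k\text{ odd}}c_k^2\prod_{k\le n,\ k\text{ even}}c_k^2.$$

The first product is a squared minor of order $n$. For odd $k$, the index sets $\{k,k+1\}$ define $m$ disjoint diagonal blocks of $M$. Choose in each block an entry of modulus $c_k$. These entries form the diagonal of a triangular $m\times m$ submatrix, so the second product is a squared minor of order $m$. The same holds for even $k$. Lemma 4 now gives the bound. ∎

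### 6.3 The hard instance

By scaling, take $\mu=1$.

**Lemma 5.** *Let $m\ge0$, and let $\sigma_j,\epsilon_j\in(0,1/\sqrt3]$ for $1\le j\le m$. Put $\delta_0=1$ and $\delta_j=\sigma_j^3\epsilon_j\delta_{j-1}/48$. There is a function $g$, depending only on these numbers and with $\Gamma=3/2$, that has the following property. For any deterministic method, one can find a psd matrix $K$, a point $x^\circ$ with $1\le\|x^\circ\|^2\le3/2$, and mutually orthogonal vectors $\ell_0,\dots,\ell_m,P_1,\dots,P_m$ of norm at most one, such that:*

1. *$K\preceq\sum_{j=1}^m\big(3\sigma_j^2P_jP_j^T+2\epsilon_j^2\ell_{j-1}\ell_{j-1}^T\big)$.*
2. *The first $2m$ queries of the method on $I+K$ are orthogonal to $\ell_m$, while $\langle\ell_m,x^\circ\rangle=\delta_m$.*
3. *$-(I+K)x^\circ-\xi\ell_m\in\partial g(x^\circ)$ for every $\xi\in[0,\delta_m]$.*

*Proof.* **The function.** The space consists of one scalar coordinate, with unit vector $\ell_0$, and $m$ blocks. Each block is $\mathbb R^{6m\times3}$ with the Frobenius inner product. The function $g$ is a sum of one term for each part.

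On the scalar coordinate, let $g_0(x)=-2x$ on $[0,1]$ and $+\infty$ elsewhere. For block $j$, drop the index on $\sigma_j$ and $\delta_j$ and set

$$h=\frac{\sigma\epsilon_j\delta_{j-1}}4,\qquad\text{so that}\qquad \delta=\frac{\sigma^2h}{12}\le\frac h{36}.$$

Define

$$v_0=(h,2\delta,0)^T,\qquad v_1=(h-4\delta,0,2\delta)^T,$$

$$\tau_\omega=4h-\big(1+(1+\omega)\sigma^2\big)(h-4\delta\omega)\quad(\omega=0,1),\qquad \gamma=4\delta\tau_0-8\delta^2.$$

Using $\sigma^2\le1/3$, we find

$$\tau_0,\tau_1\ge2h,\qquad \tau_0-\tau_1=12\delta-4(1+2\sigma^2)\delta\ge4\delta,\qquad \gamma>0. \tag{12}$$

Let $g_j$ be the convex conjugate of

$$\psi_j(Y)=\max\{\|Yv_0\|-\gamma,\ \|Yv_1\|\}.$$

Since $\psi_j\ge0=\psi_j(0)$, we also have $g_j\ge0=g_j(0)$. Only $g_0$ contributes to $\Gamma$, and so $\Gamma=3/2$.

**The adversary.** Start with $K=0$. On receiving a query, update $K$ as follows and then answer using $I+K$.

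*Query $2j-1$.* Choose a unit vector $p_j\in\mathbb R^{6m}$ orthogonal to the three block-$j$ columns of each of $y^1,\dots,y^{2j-1}$. Let $P_j$ equal $p_je_1^T$ in block $j$ and zero elsewhere. Add $f_jf_j^T$ to $K$, where

$$f_j=\epsilon_j\ell_{j-1}-\sigma_jP_j.$$

*Query $2j$.* The plane of block-$j$ matrices $p_jl^T$ with $l=(0,l_2,l_3)^T$ contains a unit vector orthogonal to $y^{2j}$. One of $|l_2|,|l_3|$ is at least $1/\sqrt2$. We can therefore choose $\omega_j\in\{0,1\}$ and rescale $l$ so that

$$\|l\|\le1,\qquad \langle l,v_{\omega_j}\rangle=\delta_j.$$

Set $\ell_j=p_jl^T$, and add $\omega_j\sigma_j^2P_jP_j^T$ to $K$.

By construction, $P_j$ is orthogonal to the first $2j-1$ queries and $\ell_j$ to the first $2j$. So each added term annihilates all earlier queries, and every answer agrees with the final $K$.

Let $x^\circ$ have scalar coordinate $1$ and block $j$ equal to $p_jv_{\omega_j}^T$. Then $\langle\ell_j,x^\circ\rangle=\delta_j$, which proves item 2. The norm bound follows from $h\le\delta_{j-1}/12$ and $\delta_j\le\delta_{j-1}/432$. Item 1 follows from

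$$f_jf_j^T\preceq2\epsilon_j^2\ell_{j-1}\ell_{j-1}^T+2\sigma_j^2P_jP_j^T.$$

**Optimality.** We have

$$\langle f_j,x^\circ\rangle=\epsilon_j\delta_{j-1}-\sigma_j(h-4\delta_j\omega_j)\in[0,\epsilon_j\delta_{j-1}].$$

Thus, in the vector $Kx^\circ+\xi\ell_m$, each $\ell_j$ has a coefficient $\xi_j\in[0,\delta_j]$. On the scalar coordinate, item 3 reads $-(1+\xi_0)\in\partial g_0(1)=[-2,\infty)$, which holds.

In block $j$, write $\omega=\omega_j$. The vector in item 3 equals $Y=p_j\zeta^T$, where

$$\zeta=(\tau_0,-2\delta,0)^T-\xi_jl\quad\text{if }\omega=0,\qquad \zeta=(\tau_1,0,-2\delta)^T-\xi_jl\quad\text{if }\omega=1.$$

Both $\langle\zeta,v_0\rangle$ and $\langle\zeta,v_1\rangle$ are at least $2h(h-4\delta)-6\delta^2>0$. Also $|\xi_j\langle l,v_0-v_1\rangle|\le3\delta^2$. By (12),

$$\omega=0:\quad\langle\zeta,v_0-v_1\rangle\ge4\delta\tau_0-7\delta^2>\gamma,$$

$$\omega=1:\quad\langle\zeta,v_0-v_1\rangle\le4\delta\tau_1+7\delta^2\le4\delta\tau_0-9\delta^2<\gamma.$$

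In each case, piece $\omega$ of $\psi_j$ is the active one at $Y$, and its gradient is $p_jv_\omega^T$. By conjugacy, $Y\in\partial g_j(p_jv_\omega^T)$. This proves item 3. ∎

### 6.4 Proofs of Theorems 3(b) and 4

*Proof of Theorem 3(b).* We may assume $\eta_n>0$. Apply Lemma 5 with $\sigma_j^2=\eta_j/3$ and $\epsilon_j^2=\eta_{m+j}/3$, and let $H=I+K$. Item 1 gives $\lambda_j(K)\le\eta_j$ for all $j$, so $H$ is admissible. Item 3 with $\xi=0$ gives $x^\star=x^\circ$. Item 2 gives $\|\hat x-x^\star\|\ge\delta_m$. By strong convexity,

$$F(\hat x)-F^\star\ge\tfrac12\delta_m^2=\tfrac12\,432^{-n}\prod_{j=1}^m\eta_j^3\eta_{m+j}=\tfrac13\,432^{-n}\,\Pi_n\Pi_m^2\,\Gamma.\qquad∎$$

*Proof of Theorem 4.* Put $\eta=L-1$ and $r=n-2s$. Then $q\le\eta\le1$ and $\eta(1-q)^2=4q$. Answer the first $2s$ queries as in Lemma 5, with $m=s$, $\sigma_j^2=1/3$ and $\epsilon_j^2=\eta/3$. This gives $\delta_s^2=432^{-2s}\eta^s$.

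Append $2n$ coordinates on which $g$ does not depend, and let $z_0=\ell_s$. On receiving query $2s+i$, choose a unit vector $z_i$ in the new coordinates, orthogonal to the earlier $z$'s and to all queries so far. Let $H=I+K+K'$, where

$$K'=\frac\eta4\Big[\sum_{i=1}^r(z_{i-1}-z_i)(z_{i-1}-z_i)^T+(1-q)z_rz_r^T\Big].$$

The $i$th term of the sum annihilates all queries before number $2s+i$, and the last term annihilates every query. So the answers can be given consistently.

We have $K'\preceq\eta\sum_{i=0}^rz_iz_i^T$. Together with item 1, this shows that $H\preceq2I$ and that at most $s$ eigenvalues of $H$ exceed $L$.

Let $x=x^\circ+\delta_s\sum_{i=1}^rq^iz_i$. Then $\langle z_i,x\rangle=\delta_sq^i$ for $0\le i\le r$, and therefore

$$K'x=\xi\ell_s-\delta_s\sum_{i=1}^rq^iz_i,\qquad \xi=\frac\eta4(1-q)\delta_s\in[0,\delta_s].$$

Thus $Hx=(I+K)x^\circ+\xi\ell_s$, and item 3 gives $x=x^\star$. Since $q<1/5$, we have $1\le\|x^\star\|^2\le2$. Finally, $z_r$ is orthogonal to $\hat x$, so

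$$F(\hat x)-F^\star\ge\tfrac12\delta_s^2q^{2r}\ge\tfrac14\,432^{-2s}q^{2n-3s}\|x^\star\|^2.\qquad∎$$

## 7 Applications

### 7.1 What the linear solve buys

For spectra in $[\mu,L]$, exact ADMM with optimal penalty and relaxation has worst-case contraction $q$ per iteration (Giselsson and Boyd, 2017). Algorithm 1 has the same contraction with a single product in place of the solve. On this class, solving the linear system does not improve the worst-case rate.

The proof that $V_k\le V_0$ also works for $\mu=0$, provided a minimizer exists. Then (4) gives $\alpha_k=2k+1$ and $\beta_k=t_k=1$, so

$$\Big\|\frac{a^k}{2k+1}-x^\star\Big\|_H^2\le\frac{L\|x^0-x^\star\|^2}{(2k+1)^2}.$$

The fitted values of the lasso therefore obey the same worst-case bound as those of least squares under CG (Nemirovski, 1992).

### 7.2 A few large eigenvalues

Take $\eta_j=1$ for $j\le s$ and $\eta_j=\eta=1-\mu/L$ afterwards. Theorem 3 and (3) give the following.

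**Corollary 1.** *Fix $s$ and an even $n\ge2s$. As $\eta\to0$, the minimax value of $(F(\hat x)-F^\star)/\Gamma$ under Assumption 2 is $\Theta(\eta^{2n-3s})$. For linear $g$ it is at most $\eta^{2n-2s}$.*

One product gains a factor $\eta^2$ and one outlier loses a factor $\eta^3$. This is the sense in which an outlier costs $3/2$ products.

For fixed $L\le2\mu$ and small $\varepsilon$, let $n(\varepsilon)$ be the optimal number of products for objective error $\varepsilon\mu\|x^\star\|^2$. Theorems 2 and 4 give

$$\Big(\frac32-\frac{\log432}{\log(1/q)}\Big)s-O(1)\ \le\ n(\varepsilon)-\frac{\log(1/\varepsilon)}{2\log(1/q)}\ \le\ 2s+O(1).$$

### 7.3 Geometric spectral decay

**Corollary 2.** *Let $\eta_j=c^j$ with $0<c<1$. The minimax value of $(F(\hat x)-F^\star)/\Gamma$ is $c^{3n^2/4+O(n)}$, and Algorithm 3 attains it without knowing $c$. For linear $g$, CG achieves $c^{n^2+n}$.*

For even $n$ this is Theorem 3 together with (3). Odd $n$ follows by monotonicity. At high accuracy, the composite problem therefore needs at least $2/\sqrt3-o(1)$ times as many products as the linear system.

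## 8 Conclusion and future work

A convex term $g$ can be added to a quadratic at no cost in products when only the spectral interval is known. When the spectrum has outliers, $g$ raises their price from one product to at most two, and to $3/2$ when the bulk is tightly clustered. The iterates themselves supply the sketch that attains these bounds.

The results have limits. For fixed $L/\mu$ we have not found the exact price of an outlier, and our lower bound exceeds one only when $L/\mu$ is close to one. The lower bounds concern deterministic methods and a specially built $g$. Whether they hold for randomized methods, or for the $\ell_1$ norm, remains open. Algorithms 2 and 3 are analyzed in exact arithmetic with exact model solves, so their guarantees count products and not running time.

## Appendix A. Proofs not appearing in the main paper

**The lower bound in Theorem 1** (Nemirovski, 1992). Let $\lambda_0,\dots,\lambda_n$ be the extremal points of $T_n$, mapped to $[\mu,L]$, and let $\mathcal L_i$ be the Lagrange basis polynomials. The values $\mathcal L_i(0)$ alternate in sign, so $\sum_i|\mathcal L_i(0)|=t_n$.

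Put $H_0=\operatorname{diag}(\lambda_i)$ and $x_i^\star=|\mathcal L_i(0)|^{1/2}$, so that $\|x^\star\|^2=t_n$. For any polynomial $p$ of degree at most $n$ with $p(0)=1$, Cauchy–Schwarz gives

$$1=\Big(\sum_i\mathcal L_i(0)p(\lambda_i)\Big)^2\le t_n\|p(H_0)x^\star\|^2.$$

Thus $x^\star$ is at distance at least $\|x^\star\|/t_n$ from the $n$th Krylov space of $b=H_0x^\star$. In the Lanczos basis, $H_0$ becomes a tridiagonal matrix $S$, and the last coordinate of $x^\star$ has modulus at least $\|x^\star\|/t_n$.

Now work in $\mathbb R^{2n+1}$ with $g(x)=-\|b\|\langle u_1,x\rangle$ for a fixed unit vector $u_1$. On receiving query $i$, choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and $y^1,\dots,y^i$. With $U=[u_1\ \cdots\ u_{n+1}]$, set

$$H=USU^T+\mu(I-UU^T).$$

Since $S$ is tridiagonal, $Hy^i$ depends only on $u_1,\dots,u_{i+1}$, so the answers are consistent. The output is orthogonal to $u_{n+1}$. Hence $\|\hat x-x^\star\|\ge\|x^\star\|/t_n$. ∎
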